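\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\textbf{A Short Proof of Efficiency for Difference-in-Differences
with Outcomes Missing at Random}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-Differences (DiD) studies often lack the baseline outcome for part
of the sample. Testa, Kennedy and Reimherr showed that, under either of two
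missing at random (MAR) mechanisms, a cross-fitted estimator of the average
treatment effect on the treated (ATT) is asymptotically normal and
semiparametrically efficient. We give a shorter proof that treats both
mechanisms at once. We form one estimating function whose weights come from a
perturbed distribution and whose regressions come from the true one. By double
robustness, its mean is known under both distributions. Subtracting the two
means gives an exact formula for the change in the ATT, from which the efficient
influence function can be read off. No von Mises remainder is evaluated and no
nuisance function is differentiated. The proof needs only weak overlap,
integrable outcomes and an influence function of finite variance.
\end{abstract}

\section{Introduction}
Difference-in-Differences estimates a causal effect by comparing how outcomes
change over time in a treated group and in a control group. For complete panels
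with covariates, its semiparametric theory is well established
\citep{abadie,santanna}. A more recent line of work concerns incomplete panels.
\citet{tkr}, henceforth TKR, study two periods with outcomes missing at random;
\citet{wessel} allow several periods with right censoring; and \citet{li}
consider nonignorable missingness.

The main theorem of TKR (their Theorem~3.8) states that their cross-fitted
estimator is asymptotically normal and attains the efficiency bound. Most of the
work lies in the second claim. For each of two MAR mechanisms, TKR identify the
ATT by a chain of equalities and evaluate a von Mises remainder with five terms.
An external lemma turns the expansion into a pathwise derivative, and another
controls the empirical process term. One could instead start from Neyman
orthogonality and apply Theorem~1 of \citet{chen}. Its hypotheses, however,
include differentiability of the target and of the nuisance functions along
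submodels, and an estimating function that is bounded and Fr\'echet
differentiable.

This paper obtains efficiency from double robustness, which takes two
conditioning steps to prove. The key is to apply it to \emph{the same function
under two distributions}, with the regressions correct under one and the weights
correct under the other. The result is an exact identity,
Equation~\eqref{eq:key}. To pass to the limit in it, we only need to know that
conditional probabilities move little under a small tilt. The regressions,
including the nested regression of the harder mechanism, stay fixed throughout.

The estimator, the influence function and the theorem are due to TKR, and the
estimating function combines that of \citet{santanna} with the augmented
weighting of \citet{rrz}. The general link between double robustness and
influence functions is also known; see \citet{rr}, \citet{rsr}, \citet{locally}
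and \citet{ying}. Exact identities were used to prove efficiency by \citet{vdl},
for nonparametric maximum likelihood estimators. Our cross-fitting step is the
usual Chebyshev argument \citep{dml,kennedy}. What we contribute is the short
route to the efficiency bound. Beyond elementary probability, the only outside
input is the textbook characterization of efficiency recalled in
Section~\ref{sec:id}.

\subsection{Problem setup}
We observe $n$ independent copies of $\D=(X,A,R,RY_0,Y_1)\sim\PP^\star$. Here $X$
holds the covariates, $A\in\{0,1\}$ is the treatment, $Y_0$ and $Y_1$ are the
outcomes before and after treatment, and $R\in\{0,1\}$ records whether $Y_0$ is
seen. With potential outcomes $Y_1^{(0)}$ and $Y_1^{(1)}$, the target is
\[
\theta^\star=\E\big[Y_1^{(1)}-Y_1^{(0)}\mid A=1\big].
\]
The outcomes $Y_0$, $Y_1$ and $Y_1^{(0)}$ have finite means, and we write
$p=\E[A]$. To cover both mechanisms, let $V$ denote either
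\[
V=(X,A)\qquad\text{or}\qquad V=(X,A,Y_1).
\]
No step below depends on which is chosen.

\section{Identification and efficiency bounds}\label{sec:id}
We work under the identifying conditions of TKR.

\begin{assumption}[Identifiability]\label{ass:id}\leavevmode
\begin{enumerate}[label=\textbf{\alph*.}]
\item \textbf{Conditional parallel trends.} $Y_1^{(0)}-Y_0\indep A\mid X$.
\item \textbf{Consistency.} $Y_1=AY_1^{(1)}+(1-A)Y_1^{(0)}$.
\item \textbf{Positivity.} $0<\PP[A=1\mid X]<1$ almost surely.
\end{enumerate}
\end{assumption}

\begin{assumption}[Missing at random]\label{ass:mar}\leavevmode
\begin{enumerate}[label=\textbf{\alph*.}]
\item \textbf{Ignorable missingness.} $Y_0\indep R\mid V$.
\item \textbf{Weak overlap.} $0<\PP[R=1\mid V]<1$ almost surely.
\end{enumerate}
\end{assumption}

The two choices of $V$ give Assumptions~2.3 and~2.4 of TKR. Let $\M$ be the set
of laws of $\D$ induced by full-data laws that satisfy our two assumptions and
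have the finite means above. Each $Q\in\M$ has two \emph{weights} and two
\emph{regressions}:
\begin{align*}
\pi_Q(X)&=Q[A=1\mid X], & \mu_Q(V)&=\E_Q[Y_0\mid V,R=1],\\
\gamma_Q(V)&=Q[R=1\mid V], & m_Q(X)&=\E_Q[Y_1-\mu_Q(V)\mid X,A=0].
\end{align*}
A star marks their values at $\PP^\star$. For arbitrary functions
$\pi(X)\in[0,1)$, $\gamma(V)\in(0,1]$, $\mu(V)$ and $m(X)$, define
\begin{equation}\label{eq:psi}
\psi(\pi,\gamma;\mu,m)=w_\pi\Big\{Y_1-\mu-m-\frac{R}{\gamma}(Y_0-\mu)\Big\},
\qquad w_\pi=A-(1-A)\frac{\pi}{1-\pi}.
\end{equation}

\begin{lemma}[Double robustness and identification]\label{lem:dr}
Let $Q\in\M$, and let $\theta(Q)$ be the ATT of a full-data law as above that
induces $Q$. Suppose that $\psi=\psi(\pi,\gamma;\mu,m)$ is $Q$-integrable, and
that $(\pi,\gamma)=(\pi_Q,\gamma_Q)$ or $(\mu,m)=(\mu_Q,m_Q)$. Then
\[
\E_Q[\psi]=\theta(Q)\,\E_Q[A].
\]
In particular, $\theta(Q)=\E_Q[Y_1-\mu_Q-m_Q\mid A=1]$ depends on $Q$ alone.
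\end{lemma}

Set $\psi^\star=\psi(\pi^\star,\gamma^\star;\mu^\star,m^\star)$ and
\begin{equation}\label{eq:phi}
\varphi=(\psi^\star-A\theta^\star)/p.
\end{equation}
Like TKR, we assume throughout that $\E[\varphi^2]<\infty$. By
Lemma~\ref{lem:dr}, $\E[\varphi]=0$.

\begin{remark}
In the notation of TKR, $\mu^\star$ is $\mu_0^\star(X,A)$ or
$\mu_0^\star(X,Y_1,A)$, and $m^\star$ is $\mu_1^\star(X,0)-\mu_0^\star(X,0)$ or
$\mu_1^\star(X,0)-\eta_0^\star(X,0)$, according to the choice of $V$. These
substitutions turn \eqref{eq:phi} into their Equations~(5) and~(6).
\end{remark}

We recall what efficiency means \citep[Theorem~25.20 and Lemma~25.23]{vdv}. Take
a family of paths $\PP_t$ in $\M$ through $\PP^\star$, differentiable in
quadratic mean, whose scores $h$ form a linear space $\mathcal H$. A function
$\varphi$ in the $L^2(\PP^\star)$-closure of $\mathcal H$ is the \emph{efficient
influence function} if, along each path,
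\begin{equation}\label{eq:deriv}
\frac{d}{dt}\theta(\PP_t)\Big|_{t=0}=\E[h\varphi].
\end{equation}
In that case the limit law of every regular estimator is a convolution of
$\mathcal N(0,\E[\varphi^2])$ with some distribution. An estimator $\hat\theta$
is regular with limit exactly $\mathcal N(0,\E[\varphi^2])$, that is,
\emph{efficient}, if and only if
\begin{equation}\label{eq:lin}
\hat\theta-\theta^\star=\frac1n\sum_{i=1}^n\varphi(\D_i)+o_\PP(n^{-1/2}).
\end{equation}

\begin{proposition}[Semiparametric efficiency bound]\label{prop:eif}
Under Assumptions~\ref{ass:id} and~\ref{ass:mar}, the function \eqref{eq:phi}
satisfies \eqref{eq:deriv} along a family of paths in $\M$ whose scores form a
dense linear subspace of the mean-zero functions in $L^2(\PP^\star)$. Hence
$\varphi$ is the efficient influence function, and the efficiency bound is
$\E[\varphi^2]$.
\end{proposition}

\begin{remark}
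Since the scores are dense, any larger family of paths relative to which
$\theta$ is pathwise differentiable gives the same $\varphi$ and the same bound.
\end{remark}

\section{Estimation and inference}
Split the sample at random into $J$ folds of equal size. Let $\hat\psi_j$ be
\eqref{eq:psi} with the nuisance functions fitted outside fold $j$. We write
$\PP_n$ for the average over the sample, $\PP_n^{[j]}$ for the average over fold
$j$, and $\PP^\star f$ for the integral of $f$ with the fitted functions held
fixed. Define
\begin{equation}\label{eq:est}
\hat\theta=\frac1J\sum_{j=1}^J\frac{\PP_n^{[j]}\hat\psi_j}{\hat p_j},
\end{equation}
where either $\hat p_j=\PP_nA$ for all $j$, or $\hat p_j=\PP_n^{[j]}A$ for all
$j$. The first choice solves the estimating equation~(10) of TKR, and the second
gives their explicit estimators (11)--(13). We cover both. The denominators are
positive with probability tending to one.

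Let $\hat\varphi_j=(\hat\psi_j-A\theta^\star)/p$. If $\tilde\theta_j$ is the
plug-in estimate from outside fold $j$, the remainder term is
\begin{equation}\label{eq:kappa}
\kappa_j=\tilde\theta_j-\theta^\star
+\PP^\star\big[(\hat\psi_j-A\tilde\theta_j)/p\big]=\PP^\star\hat\varphi_j,
\end{equation}
where $\tilde\theta_j$ cancels because $\PP^\star A=p$.

\begin{assumption}[Inference]\label{ass:inf}
The number of folds $J$ is fixed, and:
\begin{enumerate}[label=\textbf{\alph*.}]
\item $\|\hat\varphi_j-\varphi\|_{L^2(\PP^\star)}=o_\PP(1)$ for each $j$.
\item $\sqrt n\sum_{j=1}^J\kappa_j=o_\PP(1)$.
\end{enumerate}
\end{assumption}

\begin{remark}
These are parts \textbf{a} and \textbf{b} of Assumption~3.6 of TKR. Their part
\textbf{c}, strong overlap of the fitted weights, is not needed. In
\eqref{eq:kappa} the influence function is evaluated at the plug-in estimate, as
in the remainder that their proofs use. The printed statement of their
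assumption has $\theta^\star$ in that place. Appendix~\ref{app:rem} shows that
this must be a misprint.
\end{remark}

\begin{theorem}[Asymptotic normality and efficiency]\label{thm:main}
Under Assumptions~\ref{ass:id}, \ref{ass:mar} and~\ref{ass:inf}, the estimator
\eqref{eq:est} satisfies
\[
\sqrt n\,(\hat\theta-\theta^\star)\leadsto\mathcal N\big(0,\E[\varphi^2]\big).
\]
It is regular and attains the semiparametric efficiency bound.
\end{theorem}

\section{Conclusions}
Under both MAR mechanisms, one doubly robust moment identity gives
identification and the efficiency bound. Used under one distribution, it
identifies the ATT. Used under two, it gives the pathwise derivative. Normality
then follows because the estimator is built from ratios of sample means. The
product form of the remainder computed by TKR remains useful for checking
Assumption~\ref{ass:inf}\textbf{b} for particular learners, but the theorem does
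not depend on it.

\appendix
\section*{Appendix}
\section{Proof of main statements}

\subsection{Proof of Lemma~\ref{lem:dr}}
\begin{proof}
Take expectations under the full-data law that induces $Q$.
Assumption~\ref{ass:mar} gives $\mu_Q=\E[Y_0\mid V]$. Since $V$ contains
$(X,A)$, Assumption~\ref{ass:id} then gives $m_Q=\E[Y_1^{(0)}-Y_0\mid X,A]$. In
particular, both regressions are integrable.

First condition on $V$. Because $\gamma=\gamma_Q$ or $\mu=\mu_Q$,
\[
\E\Big[\mu+\frac R\gamma(Y_0-\mu)\,\Big|\,V\Big]
=\mu+\frac{\gamma_Q}{\gamma}(\mu_Q-\mu)=\E[Y_0\mid V].
\]
Using $Y_1=Y_1^{(0)}+A(Y_1^{(1)}-Y_1^{(0)})$ and $w_\pi A=A$, we obtain
\[
\E[\psi\mid X,A]=w_\pi\big(\E[Y_1-Y_0\mid X,A]-m\big)
=\E\big[A(Y_1^{(1)}-Y_1^{(0)})\mid X,A\big]+w_\pi(m_Q-m).
\]
The first term on the right has mean $\theta(Q)\E[A]$. Given $X$, the second has
mean $(\pi_Q-\pi)(m_Q-m)/(1-\pi)$, which vanishes because $\pi=\pi_Q$ or
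$m=m_Q$.

For the last claim, apply this to the integrable function $\psi(0,1;\mu_Q,m_Q)$
and note that $AR(Y_0-\mu_Q)$ has mean zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eif}}
\begin{proof}
Let $S_k=\{\pi^\star(X)\le1-1/k\}$. Let $\mathcal H$ be the linear space of
bounded mean-zero functions of $\D$ that vanish outside some $S_k$. It is dense:
a mean-zero $g\in L^2(\PP^\star)$ is the limit of
$1_{S_k}(g_k-\E[g_k\mid S_k])$, where $g_k$ is $g$ truncated at $\pm k$. Fix
$h\in\mathcal H$ vanishing outside $S_k$, and for small $|t|$ set
\[
d\PP_t=(1+th)\,d\PP^\star.
\]
This path is differentiable in quadratic mean, with score $h$. Write $\pi_t$ and
$\gamma_t$ for its weights. By Bayes' rule, each conditional probability under
$\PP_t$ is $1+O(t)$ times its value under $\PP^\star$, uniformly. This applies
to $\pi_t$, $1-\pi_t$ and $\gamma_t$, and hence to $w_{\pi_t}$ and
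$w_{\pi_t}/\gamma_t$. Outside $S_k$, an event determined by $X$, none of them
changes.

\medskip\noindent\emph{The path lies in $\M$.}
Positivity and overlap persist, since $\PP_t$ and $\PP^\star$ are equivalent.
Outside $S_k$, keep the original full-data law. On $S_k$, draw each missing $Y_0$
from $\PP_t(Y_0\in\cdot\mid V,R=1)$, which gives
Assumption~\ref{ass:mar}\textbf{a}. Then set $Y_1^{(1)}=Y_1$ for all units, set
$Y_1^{(0)}=Y_1$ for controls, and for treated units draw $Y_1^{(0)}-Y_0$ from the
law of $Y_1-Y_0$ given $X$ and $A=0$. This gives
Assumption~\ref{ass:id}\textbf{a} and \textbf{b}. The means remain finite,
because the laws of $Y_0$ and of $Y_1$ have changed by bounded factors and the
odds of treatment are bounded on $S_k$.

\medskip\noindent\emph{The derivative.}
Combine the weights of $\PP_t$ with the regressions of $\PP^\star$:
\[
f_t=\psi(\pi_t,\gamma_t;\mu^\star,m^\star)-A\theta^\star,\qquad f_0=p\varphi.
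\]
We have $f_t=f_0$ outside $S_k$, and $|w_{\pi^\star}|\le k$ on $S_k$. Therefore
\begin{equation}\label{eq:cont}
\E|f_t-f_0|\le O(|t|)\,
\E\Big[|Y_1-\mu^\star-m^\star|+\frac{R}{\gamma^\star}|Y_0-\mu^\star|\Big]
=O(|t|),
\end{equation}
since the last summand has mean $\E|Y_0-\mu^\star|<\infty$. In particular, $f_t$
is integrable under $\PP^\star$ and under $\PP_t$. Now apply Lemma~\ref{lem:dr}
twice:
\begin{align*}
\E[f_t]&=0
&&\text{(the regressions are correct under $\PP^\star$)},\\
\E[(1+th)f_t]&=\big(\theta(\PP_t)-\theta^\star\big)\,\E_{\PP_t}[A]
&&\text{(the weights are correct under $\PP_t$)}.
\end{align*}
Subtracting gives, for $t\ne0$, the exact identity
\begin{equation}\label{eq:key}
\frac{\theta(\PP_t)-\theta^\star}{t}=\frac{\E[hf_t]}{\E_{\PP_t}[A]}.
\end{equation}
As $t\to0$, the right side tends to $\E[hf_0]/p=\E[h\varphi]$, by
\eqref{eq:cont} and the boundedness of $h$.
\end{proof}

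\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Given the data outside fold $j$, the variable
$\sqrt n\,(\PP_n^{[j]}-\PP^\star)(\hat\varphi_j-\varphi)$ has mean zero and
variance at most $J\|\hat\varphi_j-\varphi\|_{L^2(\PP^\star)}^2$. By Chebyshev's
inequality, it exceeds $\varepsilon$ in absolute value with probability at most
$\E[\min\{1,J\|\hat\varphi_j-\varphi\|_{L^2(\PP^\star)}^2/\varepsilon^2\}]$,
which tends to zero by Assumption~\ref{ass:inf}\textbf{a}. Since
$\PP^\star\varphi=0$, it follows that
\[
\PP_n^{[j]}\hat\varphi_j=\PP_n^{[j]}\varphi+\kappa_j+o_\PP(n^{-1/2}).
\]
This quantity is $o_\PP(1)$, because
$|\kappa_j|\le\|\hat\varphi_j-\varphi\|_{L^2(\PP^\star)}$. For either choice of
denominators, $J^{-1}\sum_j\PP_n^{[j]}A/\hat p_j=1$ and
$p/\hat p_j=1+O_\PP(n^{-1/2})$. Hence
\begin{equation}\label{eq:exp}
\hat\theta-\theta^\star
=\frac1J\sum_{j=1}^J\frac{p}{\hat p_j}\,\PP_n^{[j]}\hat\varphi_j
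=\PP_n\varphi+\frac1J\sum_{j=1}^J\kappa_j+o_\PP(n^{-1/2}).
\end{equation}
Assumption~\ref{ass:inf}\textbf{b} reduces this to \eqref{eq:lin}. The central
limit theorem gives the normal limit, and Proposition~\ref{prop:eif} together
with \eqref{eq:lin} gives regularity and efficiency.
\end{proof}

\section{Additional remarks on the remainder condition}\label{app:rem}
This section concerns only how Assumption~3.6\textbf{b} of TKR is to be read.
The proofs above do not use it.

As printed, their remainder is
$\tilde\theta_j-\theta^\star+\PP^\star\hat\varphi_j$, which contains the
first-order error of the plug-in estimate. The theorem would be false with that
definition. Let $X$ be uniform on $\{-1,1\}$, let $A$ and $R$ be fair coins, and
let $Y_0$ and $Y_1^{(0)}=Y_1^{(1)}$ be standard normal, with these five variables
independent. Then $\theta^\star=0$. For $\delta=n^{-1/8}/2$, use in every fold
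the deterministic fits
\[
\hat\gamma=\tfrac12,\qquad \frac{\hat\pi}{1-\hat\pi}=1+\delta X,\qquad
\hat\mu=0,\qquad \hat m=\delta X+\delta^2,
\]
and let the fitted law of $(X,Y_1)$ given $A=1$ be the true one. Parts
\textbf{a} and \textbf{c} of their assumption hold. We have
$\tilde\theta_j=-\delta^2$, while $\E[w_{\hat\pi}\mid X]=-\delta X/2$ gives
$\PP^\star\hat\varphi_j=\delta^2$. The printed remainder is therefore zero. Yet
\eqref{eq:exp}, which uses only part \textbf{a}, gives
$\sqrt n\,\hat\theta=n^{1/4}/4+O_\PP(1)$.

In their Appendix~A.2, TKR evaluate the influence function at the plug-in
estimate, as in \eqref{eq:kappa}, and they also replace $p$ by a sample mean
$\hat p$. This replacement changes \eqref{eq:kappa} by
$(1-p/\hat p)(\tilde\theta_j-\theta^\star-\kappa_j)$. Under part \textbf{a}, the
change is $o_\PP(n^{-1/2})$ for any consistent plug-in estimate, so the two
normalizations then give the same condition.

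\end{document}
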